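# Best-of-Runoff: Two Rounds Are Necessary and Sufficient for Optimal Adversarial Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

A manager wants the best $\beta$ fraction of $m$ items, to accuracy $\epsilon$. She can rate only a few items herself, and only an $\alpha$ fraction of her $n$ raters are reliable. Steinhardt, Valiant and Charikar (2016) solved this problem with one round of queries and asked whether adaptive queries reduce the work. We show that they do. For $m=n$, our two-round protocol Best-of-Runoff (BoR) uses $\tilde O(1/(\min\{\alpha,\beta\}\epsilon^2))$ ratings per rater and $O(\log(1/\alpha)/(\max\{\alpha,\beta\}\epsilon^2))$ ratings by the manager. For small $\epsilon$, no number of rounds improves the raters' load by more than logarithmic factors. In contrast, for $\beta=1/2$ and small $\epsilon$, every one-round protocol needs $\tilde\Omega(1/(\alpha^2\epsilon^2))$ ratings from some rater or from the manager, and this is tight. The protocol's vote resembles the frequency filter of Best-of-Majority. The one-round lower bound hides the reliable raters among many overlapping coalitions built from Hankel minors.

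## 1 Introduction

Large datasets are often curated by raters who cannot all be trusted. When most raters may collude, voting fails, and the manager must combine the crowd with a few judgments of her own. Steinhardt et al. (2016) showed that the work per person need not grow with the dataset. For $m=n$, it suffices to have $k=O(1/(\beta\alpha^3\epsilon^4))$ ratings per rater and $k_0=\tilde O(1/(\beta\epsilon^2))$ by the manager. They suggested $k=\Theta(\log(1/\alpha)/(\min\{\alpha,\beta\}\epsilon^2))$ as a possible tight rate. Their protocol fixes all assignments in advance, and Section 6 of their paper leaves the following question open.

*Q1: Can the work be reduced by choosing queries based on earlier ratings?*

We answer it by determining the one-round cost. For small $\epsilon$ this cost is quadratic in $1/\alpha$, even if the manager works as much as a rater. The suggested rate is therefore unattainable in one round with their budget for the manager. This raises a second question.

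*Q2: What is the optimal load under unlimited adaptivity, and how many rounds does it take?*

Our protocol parallels Best-of-Majority (Di et al., 2025), a method for language-model inference. It keeps only frequently sampled responses and then lets an imperfect reward model choose among them. Its analysis sandwiches the empirically frequent responses between two level sets of the true distribution, using a number of samples independent of the number of responses. We apply a similar sandwich to the cells of the rating matrix, which yields a list of nominees from very sparse data. A fresh vote then filters the nominees, and the manager acts as the reward model.

**Table 1.** Bounds for $m=n$, with logarithms omitted. Every protocol listed has $k_0=\tilde O(1/(\beta\epsilon^2))$.

| Result | Rounds | Load | Polynomial time |
|---|---|---|---|
| Steinhardt et al. (2016) | 1 | $k\lesssim\beta^{-1}\alpha^{-3}\epsilon^{-4}$ | Yes |
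| Theorem 5.1(b) | 1 | $k\lesssim(\beta^{-1}+\alpha^{-2})\epsilon^{-2}$ | No |
| Theorem 4.1 ($\beta=1/2$, small $\epsilon$) | 1 | $\max\{k,k_0\}\gtrsim\alpha^{-2}\epsilon^{-2}$ | – |
| **BoR, Theorem 5.1(a)** | 2 | $k\lesssim(\beta^{-1}+\alpha^{-1})\epsilon^{-2}$ | No |
| Theorem 5.2 (unbiased raters) | 2 | $k\lesssim\beta^{-1}\alpha^{-1}\epsilon^{-2}$ | Yes |
| Theorem 6.1 (small $\epsilon$) | any | $k\gtrsim(\beta^{-1}+\alpha^{-1})\epsilon^{-2}$ | – |

The paper makes three contributions.

- **The cost of one round.** We give a new attack on all non-adaptive assignments, and a protocol that matches it.
- **Optimality of two rounds.** BoR attains the suggested rate up to logarithms without increasing the manager's budget. The matching lower bound holds for any number of rounds.
- **An efficient variant.** For unbiased raters, a polynomial-time two-round protocol has load $O(1/(\alpha\beta\epsilon^2))$. For constant $\beta$, this is optimal up to a constant.

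**Notations.** Let $\mathcal T$ be the family of subsets of $[m]$ of size $\beta m$. For $v\in\mathbb R^m$ and $T\in\mathcal T$, write $v(T)=\frac1{\beta m}\sum_{j\in T}v_j$. A *top set* of $v$ is a maximizer of $v(T)$. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, and $J$ is an all-ones matrix. Throughout, $m\ge n$, $\alpha\le1/4$, $\beta,\epsilon\le1/2$, and $\alpha n,\beta m$ are integers.

## 2 Related Work

**Learning with a dishonest majority.** The model is due to Steinhardt et al. (2016), as is the plan of forming a short list for the manager to check. Charikar et al. (2017) developed it into list-decodable and semi-verified learning. Zeng and Shen (2023) studied a PAC version. Meister and Valiant (2018) treated the regime $n\gg m$ and observed that dishonest raters can make short ballots look uniform. The second part of Theorem 6.1 is a sequential form of that observation. Steinhardt (2017) used overlapping planted structures to prove a lower bound for semi-random planted clique, a precursor of our attack.

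**Dense models and shortlists.** Proving a dense model theorem by duality is due to Gowers (2010) and Reingold et al. (2008). Sampling from a convex combination is Maurey's method, and Bourgain (2014) and Haviv and Regev (2016) applied it scale by scale to prove restricted isometry bounds. Lemma A.1 combines these ideas, with a threshold set as in the frequency sandwich of Di et al. (2025). Our shortlist is a stable lottery in the sense of Cheng et al. (2019).

**Algebraic ingredients.** The attack uses the graphs of Wenger (1991), whose spectrum was computed by Cioabă et al. (2014). It also uses the known leading terms of Hankel minors (Conca, 1998). We reprove the facts we need.

## 3 The Adversarial Crowdsourcing Problem

An instance consists of qualities $r^*\in[0,1]^m$, a set $\mathcal C\subseteq[n]$ of at least $\alpha n$ reliable raters, and the rating distributions. It is fixed before the protocol starts.

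**Assumption 3.1 (Independent errors).** For $i\in\mathcal C$, the rating $X_{ij}\in[0,1]$ of item $j$ has mean $A_{ij}$ and is drawn independently when it is requested. The manager's ratings are likewise independent, lie in $[0,1]$, and have means $r_j^*$.

**Assumption 3.2 (Monotonicity).** There are $L>0$ and $\epsilon_0\ge0$ such that $r_j^*-r_{j'}^*\le L(A_{ij}-A_{ij'})+\epsilon_0$ whenever $i\in\mathcal C$ and $r_j^*\ge r_{j'}^*$.

The raters are *unbiased* if $A_{ij}=r_j^*$. Let $T^*$ be a top set of $r^*$, and define $\mathrm{Regret}(T)=r^*(T^*)-r^*(T)$. Pairing the items of $T^*\setminus T$ with those of $T\setminus T^*$ gives

$$0\le \mathrm{Regret}(T)\le L\big(A_i(T^*)-A_i(T)\big)+\epsilon_0\qquad(i\in\mathcal C).\tag{1}$$

**Definition 3.3.** In each *round*, a protocol assigns items to raters, based on the earlier rounds and on private randomness. The unreliable raters answer jointly. They know the instance and all assignments and reliable answers so far, including those of the current round. Each rater rates at most $k$ items in total, and no item twice. After the last round, the manager makes at most $k_0$ adaptively chosen ratings and outputs $T\in\mathcal T$.

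A protocol is *$\epsilon$-accurate* if $\mathrm{Regret}(T)\le\epsilon$ with probability at least $0.9$, for every adversary and every instance with $L=1$ and $\epsilon_0=0$.

**Remark 3.4.** As in the rating matrix of Steinhardt et al. (2016), each rater has one opinion per item. A rater's error cannot be averaged away by repeating the question. Our lower bounds use this property.

## 4 Suboptimality of One-Round Protocols

The following theorem applies to every one-round assignment, whether random or structured.

**Theorem 4.1.** Let $\beta=1/2$ and let $h$ be an integer with $1\le h\le c/\alpha$. Suppose that $\epsilon\le\alpha^{2h}$ and $n\ge C/\epsilon^2$. Every $\epsilon$-accurate one-round protocol satisfies

$$k\ge \frac{c\,m}{h\,n\,\alpha^2\epsilon^2}\qquad\text{or}\qquad k_0\ge\frac{c\,2^h\log(1/\alpha)}{\epsilon^2}.$$

The adversary correlates its answers with the reliable raters' errors. This creates $(1/\alpha)^{\Omega(2^h)}$ overlapping coalitions, each of which is equally likely to be the reliable one given the crowd's answers. The coalitions favor nearly unrelated items, so the manager has to tell them apart herself.

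For small $\alpha$ and $m=n$, the choice $h=\lceil2\log_2(1/\alpha)\rceil$ gives

$$\max\{k,k_0\}=\Omega\big(\alpha^{-2}\epsilon^{-2}/\log(1/\alpha)\big).$$

## 5 Optimal Protocol with Two Rounds

The attack works because the same errors are used both to propose candidates and to judge them. BoR separates these two steps.

A *block* is a product of $\alpha n$ raters and $\beta m$ items. Each block has $b=\alpha\beta nm$ cells, and there are at most $e^H$ blocks, where

$$H=\alpha n\ln(e/\alpha)+\beta m\ln(e/\beta).$$

Define $\|Z\|_\square=\max_B|\sum_{e\in B}Z_e|/b$, where $B$ ranges over blocks. Set

$$\eta=\frac\epsilon{72},\quad \iota=\ln\frac1{\eta\alpha\beta},\quad t=\Big\lceil\frac{256}{\beta^2\eta^2}\Big\rceil,\quad K=\Big\lceil\frac{4000}\alpha\Big\rceil,\quad u=\frac{\alpha n}{8(K+1)}.$$

**Algorithm 1: Best-of-Runoff (BoR)**

1. *First round.* Independently give each rater a uniformly random set of $k_1=\lceil11000\,\iota^2Hm/(\eta^2b)\rceil$ items. Let $p=k_1/m$. Set $Y_{ij}=X_{ij}/p$ on rated cells and $Y_{ij}=0$ elsewhere.
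2. *Nominate.* Find $W\in[0,32]^{n\times m}$ minimizing $\|Y-W\|_\square$. For each $t$-tuple of rows of $W$, put one top set of their average into a list $\Lambda$.
3. *Second round.* Independently give each rater a uniformly random set of
$$k_2=\Big\lceil\frac3{\eta^2\beta}\Big(\ln\big(16e(K+1)\big)+\frac{\ln(1000|\Lambda|)}u\Big)\Big\rceil$$
items that it has not rated. Let $f_i(T)$ be the sum of rater $i$'s new ratings in $T$, multiplied by $(m-k_1)/(k_2\beta m)$.
4. *Filter by frequency.* For $S\in\Lambda^K$, let $\hat\pi(T;S)$ be the fraction of raters with $f_i(T)>\max_{T'\in S}f_i(T')$. Draw $S$ from a distribution minimizing $\max_{T\in\Lambda}\mathbb E_S\,\hat\pi(T;S)$.
5. *Verify.* Let $U$ be the union of the sets in $S$. The manager rates a uniformly random subset of $U$ of size $\lceil12|U|\ln(2000K)/(\epsilon^2\beta m)\rceil$. She outputs the member of $S$ with the largest sum of her ratings.

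**Theorem 5.1.** There is $n_0=\mathrm{poly}(1/(\alpha\beta\epsilon))$ such that, for $n\ge n_0$, both protocols below achieve $\mathrm{Regret}\le(L+1)\epsilon+2\epsilon_0$ with probability at least $0.99$, using

$$k_0=O\Big(\frac{\log(1/\alpha)}{\max\{\alpha,\beta\}\,\epsilon^2}\Big).$$

(a) BoR uses two rounds, with

$$k=O\Big(\frac{\iota^3}{\epsilon^2}\Big(\frac1\beta+\frac m{\alpha n}\Big)\Big).$$

(b) Steps 3–5 alone, run with $k_1=0$ and $\Lambda=\mathcal T$, use one round, with

$$k=O\Big(\frac1{\epsilon^2}\Big(\frac{\log(1/\alpha)}\beta+\frac{m\log(e/\beta)}{\alpha^2n}\Big)\Big).$$

**Computational complexity.** Algorithm 1 takes exponential time. For unbiased raters, a spectral first step gives an efficient protocol.

**Theorem 5.2.** Suppose that the raters are unbiased and that $m=n$ is sufficiently large in terms of $\alpha,\beta,\epsilon$. There is a polynomial-time two-round protocol with regret at most $2\epsilon$ with probability at least $0.99$. It has $k=O(1/(\alpha\beta\epsilon^2))$ and $k_0$ as in Theorem 5.1.

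*Proof sketch of Theorem 5.1.* The main task is to show that $Y$ is close to a bounded matrix, whatever the adversary writes. By duality, it suffices to control the rated cells against every mixture of signed blocks. There are too many mixtures for a direct union bound.

We therefore sample $\tilde O(1/(\eta s))$ blocks and keep the cells whose signed frequency is at least $3s/4$. A second threshold discards cells of high variance. The resulting set is approximately sandwiched between the level sets at $s$ and $s/2$. It also has a short description, so a union bound applies.

Once $W$ is bounded, a few of its rows approximate the reliable average. Hence $\Lambda$ contains a good set $T_0$. After step 4, fewer than $\alpha n/4$ raters prefer $T_0$ to the whole shortlist. Some accurate reliable rater therefore likes a shortlisted set at least as much as $T_0$. Appendix A gives the details.

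## 6 General Lower Bounds

Further rounds give no polynomial improvement.

**Theorem 6.1.** Let $\epsilon\le1/120$, $\min\{n,\beta m\}\ge C$ and $k_0\le cm/\epsilon^2$. Every $\epsilon$-accurate protocol, with any number of rounds, has

$$k\ge \frac{cm}{\alpha n\epsilon^2}.$$

If also $\epsilon\le c/\log n$, then

$$k\ge \frac{c}{\beta\epsilon^2\log n}.$$

Both bounds hold even if the raters are known to be unbiased.

Theorems 4.1, 5.1 and 6.1 together give the answer to Q1.

**Corollary 6.2.** Let $\alpha$ be small, $\beta=1/2$, $\epsilon=\alpha^{2\lceil2\log_2(1/\alpha)\rceil}$, and let $m=n$ be sufficiently large. Among $\epsilon$-accurate protocols, the least possible $\max\{k,k_0\}$ is

- $\tilde\Theta(\alpha^{-2}\epsilon^{-2})$ with one round, and
- $\tilde\Theta(\alpha^{-1}\epsilon^{-2})$ with two or more rounds.

The hidden factors are powers of $\log(1/\alpha)$.

The manager's work has to be counted in such a statement. With $O(\log|\Lambda|/(\beta\epsilon^2))$ ratings, she could replace the second round and test all nominees herself.

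## 7 Conclusion

Adaptivity can reduce the work in adversarial crowdsourcing by a factor of $1/\alpha$, up to logarithms, and a second round is enough to obtain this gain. Three points remain open. The separation requires $\epsilon$ to be much smaller than $\alpha$, and we do not determine the one-round cost for larger $\epsilon$. The lower bound on the $1/\beta$ term needs $\epsilon\le c/\log n$ and loses a factor of $\log n$. Finally, we do not know whether the sum $1/\alpha+1/\beta$ can replace the product $1/(\alpha\beta)$ in polynomial time.

## Appendix A. Theoretical Guarantees of the Protocols

By passing to a subset, assume that $|\mathcal C|=\alpha n$. The membership indicators of a uniformly random subset of fixed size are negatively associated. So are their products with independent ratings, and Chernoff bounds therefore apply (Dubhashi and Ranjan, 1998). For a sum $\Sigma$ of such $[0,1]$-valued variables, we use

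$$\mathbb P(\Sigma\ge2\mathbb E\Sigma+x)\le e^{-x},\tag{2}$$

$$\mathbb P(|\Sigma-\mathbb E\Sigma|\ge av)\le2e^{-a^2v/3}\qquad(\mathbb E\Sigma\le v,\ 0<a\le1).\tag{3}$$

Choose $n_0$ so that $H\ge10$, $k_1\le\eta\beta m$, $t\ln n\le\alpha^2n$, and every requested subset fits in its ground set. A polynomial $n_0$ suffices.

### A.1 The first round

Let $\nu$ equal $1/p$ on the cells rated in the first round and $0$ elsewhere. For a set of cells $E$, write $\nu(E)=\sum_{e\in E}\nu_e$.

**Lemma A.1.** With probability at least $1-2e^{-H}$, for every $Y$ with $0\le Y\le\nu$ there is $W\in[0,32]^{n\times m}$ with $\|Y-W\|_\square\le15\eta$.

*Proof.* Let $\delta=e^{-\iota}=\eta\alpha\beta$. A *level* is a number $s\in\{1/2,1/4,\dots\}$ with $2s>\delta$. There are at most $3\iota$ levels. Put $t_s=\lceil300\iota/(\eta s)\rceil$.

**Step 1: frequency sets.** A *signed block* is a matrix $\pm1_B$. For signed blocks $Z_1,\dots,Z_{t_s}$, let $\hat\Phi$ and $\hat\Psi$ be the averages of the $Z_l$ and of the $|Z_l|$. Define

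$$\hat E_s=\{e:\hat\Phi_e\ge3s/4,\ \hat\Psi_e\le4s/\eta\}.$$

There are at most $e^{2Ht_s}$ such sets at level $s$. By (2) and a union bound, with probability at least $1-2e^{-H}$, all these sets and all blocks $B$ satisfy

$$\nu(\hat E_s)\le2|\hat E_s|+3Ht_s/p,\qquad \nu(B)\le2b+2H/p\le3b.\tag{4}$$

Fix an assignment for which (4) holds.

**Step 2: duality.** By the minimax theorem,

$$b\min_W\|Y-W\|_\square=\max_\Phi\Big(\langle Y,\Phi\rangle-32\sum_e\Phi_e^+\Big),$$

where $\Phi=\mathbb EZ$ ranges over means of random signed blocks $Z$. Since $0\le Y\le\nu$, it suffices to prove

$$\langle\nu,\Phi^+\rangle\le32\sum_e\Phi_e^++15\eta b.\tag{5}$$

Let $\Psi=\mathbb E|Z|$. Cells with $\Phi\le\eta\Psi$ contribute at most $\eta\langle\nu,\Psi\rangle\le3\eta b$ to the left side. Cells with $\Phi\le\delta$ contribute at most $\delta nm=\eta b$, because $\nu$ has total mass $nm$. Every other cell lies, for some level $s$, in

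$$E_s=\{e:s<\Phi_e\le2s,\ \Psi_e\le2s/\eta\}.$$

**Step 3: the sandwich.** Form $\hat E_s$ from independent copies of $Z$. If $\Psi_e\le8s/\eta$, Bernstein's inequality bounds the probability of each of the events $\pm(\hat\Phi_e-\Phi_e)\ge s/4$ by $\exp(-t_ss\eta/272)\le\delta$. This has two consequences.

- If $e\in E_s$, then also $\mathbb P(\hat\Psi_e>4s/\eta)\le e^{-2t_ss/(3\eta)}\le\delta$. Thus $\mathbb P(e\in\hat E_s)\ge1-2\delta\ge1/2$.
- If $\Phi_e\le s/2$, then $\mathbb P(e\in\hat E_s)\le\delta$. For $\Psi_e\le8s/\eta$ this is the Bernstein bound. Otherwise it follows from $\mathbb P(\hat\Psi_e\le\Psi_e/2)\le e^{-t_s\Psi_e/8}\le\delta$.

Taking expectations in (4) gives

$$\nu(E_s)\le2\,\mathbb E\,\nu(\hat E_s)\le4|\{e:\Phi_e>s/2\}|+4\eta b+6Ht_s/p.$$

Multiply by $2s$ and sum over the levels. We have $\sum_{s<2\Phi_e}s\le4\Phi_e^+$, $\sum_ss\le1$ and $st_s\le301\iota/\eta$. Therefore

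$$\sum_s2s\,\nu(E_s)\le32\sum_e\Phi_e^++8\eta b+\frac{10836\,\iota^2H}{\eta p}.$$

The last term is at most $\eta b$ by the choice of $k_1$. Adding the contributions from Step 2 proves (5). ∎

Let $\bar A$ be the average of the rows $A_i$ over $i\in\mathcal C$.

**Lemma A.2.** With probability at least $1-4e^{-H}$, some $T_0\in\Lambda$ satisfies $\bar A(T_0)\ge\bar A(T^*)-34\eta$.

*Proof.* Apply (3) with $v=pb$ and take a union bound over $\mathcal T$. With probability at least $1-2e^{-H}$,

$$\Big|\frac1b\sum_{e\in\mathcal C\times T}Y_e-\bar A(T)\Big|\le\eta\qquad\text{for all }T\in\mathcal T.$$

Let $\bar W$ be the average of the rows of $W$ indexed by $\mathcal C$. By Lemma A.1, $|\bar W(T)-\bar A(T)|\le16\eta$ for all $T$.

The average $w$ of $t$ such rows, drawn independently and uniformly, satisfies $\mathbb E\|w-\bar W\|_1\le16m/\sqrt t\le\eta\beta m$. So some $t$-tuple has $|w(T)-\bar A(T)|\le17\eta$ for all $T$. Its top set is the required $T_0$. ∎

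### A.2 Proof of Theorem 5.1

In case (a), condition on the first round and take $T_0$ from Lemma A.2. In case (b), take $T_0=T^*$.

**Many reliable raters like $T_0$.** By (1), the numbers $A_i(T^*)-A_i(T_0)+\epsilon_0/L$ are nonnegative for $i\in\mathcal C$. Their average is at most $34\eta+\epsilon_0/L$. By Markov's inequality, at least $\alpha n/2$ reliable raters satisfy

$$A_i(T_0)\ge A_i(T^*)-68\eta-\epsilon_0/L.\tag{6}$$

**Few reliable raters misjudge any nominee.** Say that $i\in\mathcal C$ *errs* on $T$ if $|f_i(T)-A_i(T)|>2\eta$. Excluding the first-round items biases $f_i(T)$ by at most $k_1/(\beta m)\le\eta$. By (3), the raters therefore err on $T$ independently, each with probability at most $2e^{-\lambda}$, where $\lambda=\eta^2\beta k_2/3$. The probability that at least $u$ of them err is at most

$$\big(2e\,\alpha n\,e^{-\lambda}/u\big)^u=\big(16e(K+1)e^{-\lambda}\big)^u\le\frac1{1000|\Lambda|}.$$

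With probability at least $0.999$, fewer than $u$ reliable raters err on each nominee.

**Few raters prefer $T_0$ to the shortlist.** We use the argument of Cheng et al. (2019). Given any distribution for $T$, draw the $K$ members of $S$ independently from that same distribution. By symmetry, $\mathbb E\,\hat\pi(T;S)\le1/(K+1)$. By the minimax theorem, the distribution in step 4 then satisfies this bound for every fixed $T\in\Lambda$. Markov's inequality gives $\hat\pi(T_0;S)<\alpha/4$ with probability at least $0.999$.

**The shortlist contains a good set.** Start with the raters satisfying (6). Remove those counted by $\hat\pi(T_0;S)$, and those who err on $T_0$ or on a member of $S$. This removes fewer than $\alpha n/4+(K+1)u<\alpha n/2$ raters. A remaining rater $i$ has some $T\in S$ with $f_i(T)\ge f_i(T_0)$. Hence

$$A_i(T)\ge A_i(T_0)-4\eta\ge A_i(T^*)-\epsilon-\epsilon_0/L.$$

By (1), $\mathrm{Regret}(T)\le L\epsilon+2\epsilon_0$.

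**Verification and cost.** By (3), with probability at least $0.999$ the manager's normalized sums estimate $r^*(T')$ within $\epsilon/2$ for every $T'\in S$. Her choice then loses at most a further $\epsilon$. The failure probabilities sum to less than $0.01$.

The bound on $k_0$ follows from $|U|\le\min\{m,K\beta m\}$. The bounds on $k=k_1+k_2$ follow from $\ln|\Lambda|\le t\ln n\le\alpha^2n$ in case (a), and from $\ln|\Lambda|\le\beta m\ln(e/\beta)$ in case (b). ∎

### A.3 Proof of Theorem 5.2

Call a finite collection of points *$(\mu,\sigma^2)$-bounded* if the average of $(z-\mu)(z-\mu)^\top$ over it is $\preceq\sigma^2I$. We use two published results.

- **(F1)** (Charikar et al., 2017, Proposition 1.1.) Take $N\ge D$ i.i.d. points in $\mathbb R^D$ with mean $\mu$ and covariance $\preceq\sigma^2I$. With probability at least $1-e^{-N/64}$, some subset of at least $N/2$ of them is $(\mu,24\sigma^2)$-bounded.
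- **(F2)** (Cherapanamjeri et al., 2020; Diakonikolas et al., 2021.) Suppose that an unknown fraction $a$ of the input points is $(\mu,\sigma^2)$-bounded. A polynomial-time algorithm outputs $O(1/a)$ vectors, one of which is within $O(\sigma/\sqrt a)$ of $\mu$ with probability at least $0.999$.

Replace each rating by a Bernoulli draw with that mean, so that the reliable raters are identically distributed. Put $d=\lceil C/(\alpha\beta\epsilon^2)\rceil$ and $l=\lceil\log_2(2000/\alpha)\rceil\le d$.

**First round.** Give each rater a uniformly random set of $d$ items. Let $X$ be the rating matrix, with zeros in unrated cells. Let $\Pi$ project onto the span of its top $\alpha n$ right singular vectors.

The trace of $(X^\top X)^l$ is at most the number of closed walks of length $2l$ that start at an item in the assignment graph. A walk shape with $v$ vertices and $e$ distinct edges occurs at most $n^v(d/n)^e$ times in expectation. Shapes containing a cycle have $v\le e$ and contribute $O_{d,l}(1)$ in total.

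In a tree shape, each of the $l$ steps away from the root uses either a new edge or one of at most $l$ old edges. Tree shapes thus contribute at most $n4^l(d+l)^l$. For large $n$, the expected number of walks is at most $2n(8d)^l$.

By Markov's inequality, with probability at least $0.999$, at most $2000n2^{-l}\le\alpha n$ singular values exceed $4\sqrt d$. In that case $\|X(I-\Pi)\|\le4\sqrt d$.

The vector $y=X^\top1_{\mathcal C}/(\alpha d)$ satisfies $\mathbb E\|y-r^*\|^2\le n/(\alpha d)$. On the event above, $\|(I-\Pi)y\|\le4\sqrt{n/(\alpha d)}$. With probability at least $0.998$, therefore,

$$\|(I-\Pi)r^*\|=O\big(\sqrt{n/(\alpha d)}\big).$$

**Second round.** For each rater, draw $d$ independent uniform items $j_1,\dots,j_d$. If any of them is a repeat for that rater, ask nothing and set $z_i=0$. Otherwise set $z_i=\frac nd\sum_{s}X_{ij_s}\mathbf e_{j_s}$, where $\mathbf e_j$ is a standard basis vector.

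The expected number of raters with a repeat is at most $2d^2$. For large $n$, it is below $\alpha n/4$ with probability at least $0.999$. Apart from these raters, the reliable $z_i$ coincide with i.i.d. vectors that are independent of $\Pi$, with mean $r^*$ and covariance $\preceq(n/d)I$.

By (F1), at least $\alpha n/4$ of the points $\Pi z_i$ form a $(\Pi r^*,O(n/d))$-bounded collection. By (F2), we obtain $O(1/\alpha)$ vectors, one of which satisfies $\|w-r^*\|=O(\sqrt{n/(\alpha d)})$. Its top set has regret at most $2\|w-r^*\|/\sqrt{\beta n}\le\epsilon$. Step 5 of Algorithm 1, applied to the top sets of these vectors, loses at most another $\epsilon$. ∎

## Appendix B. Proof of Lower Bounds

### B.1 A code that is affine on lines

Let $q\ge100h$ be a power of two, and put $N=3h-1$ and $M=q^N$. Let $\chi(y)=(-1)^{\mathrm{Tr}(y)}$ be the canonical additive character of $\mathbb F_q$.

For $z\in\mathbb F_q$, put $v_z=(1,z,\dots,z^{N-1})$. A *line* is a set $\{x+\lambda v_z:\lambda\in\mathbb F_q\}\subseteq\mathbb F_q^N$. There are $M$ points and $M$ lines. Let $B$ be the incidence matrix, with rows indexed by lines.

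**Lemma B.1.** We have $BB^\top=(q^2/M)J+E$ with $0\preceq E\preceq qNI$. Moreover, there is a family $\mathcal F$ of $q^{2^h}$ functions $\mathbb F_q^N\to\mathbb F_q$ such that:

1. each $f\in\mathcal F$ is affine in $\lambda$ on every line;
2. $|\mathbb E_x\,\chi(f(x))\chi(f'(x))|\le h/q$ for distinct $f,f'\in\mathcal F$.

*Proof.* We have $(B^\top Bg)(x)=\sum_{z,\lambda}g(x+\lambda v_z)$. So $x\mapsto\chi(\xi\cdot x)$ is an eigenvector with eigenvalue $q\,|\{z:\xi\cdot v_z=0\}|$. This equals $q^2$ for $\xi=0$ and is at most $q(N-1)$ otherwise. All row and column sums of $B$ equal $q$, and the first claim follows.

Consider the Hankel matrix $(x_{a+b})_{0\le a<h,\ 0\le b<2h}$. Take its maximal minor on columns $b_0<\dots<b_{h-1}$. The variable of smallest index appears only in the top-left entry. By induction, the leading monomial in the lexicographic order $x_0\succ x_1\succ\cdots$ is $\prod_ax_{a+b_a}$.

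These monomials are distinct, so the $\binom{2h}h\ge2^h$ minors are linearly independent. They remain independent as functions, because their degree is $h<q$. Let $\mathcal F$ be the span of $2^h$ of them.

The Hankel matrix of $v_z$ is $(z^az^b)$, which has rank one. A determinant is affine along a rank-one direction. This proves property 1.

For property 2, it suffices by linearity to bound $\mathbb E_x\chi(f(x))$ for nonzero $f\in\mathcal F$. By property 1,

$$f(x+\lambda v_z)=f(x)+\lambda\Delta_z(x),\qquad\Delta_z(x):=f(x+v_z)-f(x).$$

The function $f$ is nonconstant and the $v_z$ span $\mathbb F_q^N$. Hence some $\Delta_z$ is a nonzero polynomial, and its degree is below $h$. Averaging over $\lambda$ and applying the Schwartz–Zippel lemma gives

$$|\mathbb E_x\chi(f(x))|\le\mathbb P_x(\Delta_z(x)=0)\le h/q.\qquad∎$$

### B.2 Lower bound for one round (Theorem 4.1)

Suppose that both inequalities of the theorem fail. Let $q$ be the power of two in $(1/(8\alpha),1/(4\alpha)]$. Since $h\le c/\alpha$, we may assume that $q\ge100h$ and that $q$ exceeds any fixed constant. Set

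$$\sigma=100\epsilon\le1,\qquad\kappa=\sigma\sqrt M/q,\qquad\rho=\kappa^2qN=\sigma^2MN/q.$$

We first define a joint law of the instance and all ratings, given the assignment. We then show that a legal adversary realizes it.

**Step 1: coalitions.** A *pattern* on a line is one of the $2q$ functions $\lambda\mapsto\pm\chi(a\lambda)$, $a\in\mathbb F_q$. Give each rater an independent uniform *type* $(\ell_i,\phi_i)$, consisting of a line and a pattern on it. Independently draw $f$ uniformly from $\mathcal F$, and set

$$\mathcal C=\{i:\phi_i=\chi\circ f\text{ on }\ell_i\}.$$

By Lemma B.1, the restriction of $\chi\circ f$ to any line is a pattern. So each rater is reliable independently with probability $1/(2q)\ge2\alpha$. Thus $|\mathcal C|\ge\alpha n$ with probability at least $0.99$.

Call an item *coded* if no type occurs more than $1/\rho$ times among its raters. Otherwise call it *plain*. At most $m/20$ items have more than $20nk/m$ raters. For any other item, the assumed bound on $k$ shows that each type has expected count at most

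$$\frac{10nk}{mqM}\le\frac1{6\rho}.$$

By a Chernoff bound, such an item is plain with probability at most $2qM\,2^{-1/\rho}$. Since $\epsilon\le q^{-2h}$, we have $1/\rho\ge q^{h+2}/(30000h)$, while $qM=q^{3h}$. For large $q$ this probability is below $10^{-4}$. By Markov's inequality, at most $m/10$ items are plain, with probability at least $0.99$.

**Step 2: ratings.** Given the assignment and the types, generate the items independently. For a coded item $j$, draw three independent centered Gaussian vectors:

- $g_j$, indexed by points, with covariance $I$;
- $w_j$, indexed by lines, with covariance $qNI-E$;
- $\zeta_{\cdot j}$, indexed by the raters of $j$, with a block-diagonal covariance that has one block $I-\rho J$ per type.

The last covariance is positive semidefinite because $j$ is coded. Define

$$Y_{ij}=\kappa\Big(\sum_{x\in\ell_i}\phi_i(x)g_j(x)+w_j(\ell_i)\Big)+\zeta_{ij},\qquad\theta_j^f=\frac1{\sqrt M}\sum_x\chi(f(x))g_j(x).$$

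For a plain item, let $\theta_j^f=\theta_j\sim\mathcal N(0,1)$ for all $f$, and let each $Y_{ij}$ be $\sigma\theta_j$ plus an independent standard Gaussian.

With $G$ the standard normal distribution function, set

$$X_{ij}=1[Y_{ij}>0],\qquad U_j^f=G(\theta_j^f)-\tfrac12,\qquad r_j^*=\tfrac12+\sigma U_j^f.$$

**Step 3: the attack is legal.** Condition on the assignment, the types and $f$. Two reliable raters have the same type exactly when they have the same line, and their patterns agree wherever their lines meet. For $i,i'\in\mathcal C$ and coded $j$, it follows that

$$\begin{aligned}\mathrm{Cov}(Y_{ij},Y_{i'j})&=\kappa^2(BB^\top+qNI-E)_{\ell_i\ell_{i'}}+1[i=i']-\rho\,1[\ell_i=\ell_{i'}]\\&=\sigma^2+1[i=i'].\end{aligned}$$

Also $\mathrm{Var}(\theta_j^f)=1$ and $\mathrm{Cov}(Y_{ij},\theta_j^f)=\kappa q/\sqrt M=\sigma$. So $\theta_j^f$ and the variables $Y_{ij}-\sigma\theta_j^f$, $i\in\mathcal C$, are independent standard Gaussians. The same holds for plain items by construction.

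Consequently $(\mathcal C,r^*)$ is independent of the assignment. Given both, the reliable ratings are independent, with means $A_{ij}=G(\sigma\theta_j^f)$. Assumption 3.2 holds with $L=1$ and $\epsilon_0=0$, because $0<\sigma G'(\theta)\le\sigma G'(\sigma\theta)$.

The adversary samples its ratings from their conditional law given the instance, the assignment and the reliable ratings. This reproduces the joint law above. By $\epsilon$-accuracy, the protocol succeeds under this law with probability at least $0.89$.

**Step 4: each output is good for few $f$.** Let $\Xi$ comprise the protocol's coins, the types, and all Gaussian draws in Step 2. The crowd's ratings are determined by $\Xi$, and $f$ is independent of $\Xi$.

Let $V^f$ equal $U^f$ on coded items and $0$ on plain items. Each $U_j^f$ is uniform on $[-1/2,1/2]$. For coded $j$ and $f\ne f'$, Lemma B.1 shows that the correlation $\tau$ of $\theta_j^f$ and $\theta_j^{f'}$ satisfies $|\tau|\le1/100$. Hence

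$$|\mathbb E\,U_j^fU_j^{f'}|=\frac{|\arcsin(\tau/2)|}{2\pi}\le\frac1{1200}.$$

We have $m\ge C/\epsilon^2\ge C\ln|\mathcal F|$. By Step 1, Hoeffding's inequality and a union bound, with probability at least $0.98$ over $\Xi$ there are at most $m/10$ plain items and

$$\langle V^f,V^{f'}\rangle\le\frac m{200}\quad\text{for all }f\ne f',\qquad\sum_{l=1}^{m/2}|U_{2l}^f-U_{2l-1}^f|\ge0.16m\quad\text{for all }f.$$

Fix such a $\Xi$. Write $s_T=2\cdot1_T-1$, so that

$$\mathrm{Regret}(T)=\frac\sigma m\langle s_{T^*}-s_T,U^f\rangle.$$

Choosing the better item of each consecutive pair shows that $\langle s_{T^*},U^f\rangle\ge0.16m$. Regret at most $\epsilon$ thus implies $\langle s_T,U^f\rangle\ge0.15m$, and hence $\langle s_T,V^f\rangle\ge m/10$.

Suppose that one $T$ satisfies the last inequality for $R$ different functions $f$. Summing over them and applying Cauchy–Schwarz gives

$$\Big(\frac{Rm}{10}\Big)^2\le m\Big\|\sum_fV^f\Big\|^2\le m^2\Big(\frac R4+\frac{R^2}{200}\Big).$$

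Therefore $R\le50$.

**Step 5: the manager cannot identify $f$.** Let the manager's ratings be Bernoulli. Each has Kullback–Leibler divergence at most $4(r_j^*-1/2)^2\le\sigma^2$ from a fair coin. By the chain rule, given $\Xi$ her ratings carry at most $k_0\sigma^2$ nats of information about $f$, even when chosen adaptively. Fano's inequality for lists of size $50$ gives

$$\mathbb P(\mathrm{Regret}\le\epsilon\mid\Xi)\le\frac{k_0\sigma^2+\ln2}{2^h\ln q-\ln50}\le\frac12,$$

where the last step uses the assumed bound on $k_0$. The overall success probability is at most $0.52$, which contradicts Step 3. ∎

### B.3 General lower bound (Theorem 6.1)

Let $\gamma=20\epsilon\le1/6$. Draw independent $\xi_j\sim\mathrm{Bernoulli}(\beta)$ and set $r_j^*=1/2+\gamma\xi_j$. Ratings by reliable raters and by the manager are $\mathrm{Bernoulli}(r_j^*)$.

**Lemma B.2.** Suppose that a procedure adaptively requests at most $Q$ such ratings and has regret at most $\epsilon$ with probability at least $0.85$. Then $Q\ge m/(64\gamma^2)$.

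*Proof.* With probability at least $0.99$, $\xi(T^*)\ge0.95$. Success then implies $\xi(T)\ge0.9$. So $\mathbb E\,\xi(T)\ge0.9\cdot0.84>3/4$.

Let $N_j$ be the number of ratings of item $j$, and put $a_j=\mathbb E[N_j\mid\xi_j=0]$. Then $\sum_ja_j\le Q/(1-\beta)\le2Q$. By the chain rule and Pinsker's inequality, the laws of the transcript given $\xi_j=0$ and given $\xi_j=1$ are within total variation distance $\sqrt{2\gamma^2a_j}$. Therefore

$$\mathbb E\,\xi(T)=\frac1m\sum_j\mathbb P(j\in T\mid\xi_j=1)\le\beta+\frac1m\sum_j\sqrt{2\gamma^2a_j}\le\frac12+2\gamma\sqrt{Q/m}.$$

Comparing the two bounds proves the lemma. ∎

**First bound.** Let exactly $\alpha n$ raters be reliable, and let the others answer with fair coins. Lemma B.2 gives $\alpha nk+k_0\ge m/(64\gamma^2)$, which is the claim.

**Second bound.** Make each rater reliable independently with probability $1/2$. Then $|\mathcal C|\ge\alpha n$ with probability at least $0.99$. Process the queries one at a time.

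The adversary keeps a number $P_i$ for each rater, initially $1/2$. Suppose that $i$ is asked about an item, and let $\pi$ be the law of a reliable answer. If $i$ is unreliable, it answers $y\in\{0,1\}$ with probability

$$\frac{1/2-P_i\pi(y)}{1-P_i}.$$

Whether or not $i$ is reliable, $P_i$ is then replaced by $2P_i\pi(y)$. These probabilities are valid while $P_i\le3/4$. Once some $P_i$ exceeds $3/4$, the adversary acts arbitrarily.

By induction and Bayes' rule, until that time $P_i$ is the posterior probability that $i$ is reliable, given $\xi$ and the history. Each answer is then a fair coin given $\xi$ and the history. The process can therefore be coupled, until that time, with an ideal process in which every crowd answer is a fair coin.

In the ideal process, the crowd's transcript is independent of $\xi$. Let $j_1,j_2,\dots$ be the items of rater $i$, and let $s_1,s_2,\dots\in\{\pm1\}$ encode its answers. The items are distinct, so the variables $\xi_{j_l}s_l$ are i.i.d., centered, bounded by $1$, and of variance $\beta$. We pad the sequence to length $k$ with independent copies.

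Since $\ln(2P_i)\le2\gamma\sum_l\xi_{j_l}s_l$, the event $P_i>3/4$ requires a partial sum to exceed $x=1/(5\gamma)$. By the maximal Bernstein inequality, this happens for some rater with probability at most

$$n\exp\Big(-\frac{x^2}{2\beta k+2x/3}\Big).$$

If $\epsilon\le c/\log n$ and $k<c/(\beta\epsilon^2\log n)$, this probability is at most $0.01$. The protocol then succeeds in the ideal process with probability at least $0.85$, although only the manager's $k_0$ ratings are informative. This contradicts Lemma B.2. ∎
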